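# Limits of the Budget–Value Trade-off in k-Submodular Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Wang analyze greedy algorithms for $k$-submodular knapsack through a bound on the value collected after a fraction $\beta$ of the budget has been spent. We ask how far any algorithm with polynomially many value queries can improve this bound, if it may exceed the reduced budget by one item. Let $k\ge2$ and $0<\beta<1$. For non-negative functions that need not be monotone and $\beta\le\frac34$, we prove that beating the ratio $\beta-(2-\sqrt2)\beta^2+\beta^3/4$ by a constant takes exponentially many queries, even with unit costs. A randomized algorithm approaches $\beta-(2-\sqrt2)\beta^2$, so the coefficient $2-\sqrt2$ is exact.

For monotone functions we determine the whole optimal curve. It is $\min\{1-e^{-\beta},(1-(1-\beta)^q)/q\}$ with $q=2-1/k$. Consequently, for $\beta\le\frac13$, the non-monotone problem is harder than the monotone one by a margin independent of $k$. We also find the exact curves of the greedy algorithm.

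## 1 Introduction

Let $V$ be a set of $n$ items and let $k\ge2$. A *solution* is a tuple $S=(X_1,\dots,X_k)$ of disjoint subsets of $V$, which we also view as a set of item-dimension pairs. Write $U(S)=\bigcup_iX_i$, $|S|=|U(S)|$, and $\Delta_{a,i}(S)=f(S\cup\{(a,i)\})-f(S)$. The $k$-submodular functions of Huber and Kolmogorov [6] are characterized by two properties [14]:

- *orthant submodularity*: $\Delta_{a,i}(S)\ge\Delta_{a,i}(S')$ for $S\subseteq S'$ and $a\notin U(S')$;
- *pairwise monotonicity*: $\Delta_{a,i}(S)+\Delta_{a,j}(S)\ge0$ for $i\ne j$ and $a\notin U(S)$.

Throughout, $f$ is $k$-submodular and non-negative, with $f(\varnothing)=0$. It is *monotone* if all marginal gains are non-negative. We say *general* when monotonicity is not assumed. Items have costs $0<c(a)\le B$, and $OPT$ is a best solution of cost at most $B$.

Tang and Wang [11] study the algorithm $\mathbf{Enu}_p+\mathbf{Greedy}_{p-1}$, which tries all solutions of size $p$ and extends those of size $p-1$ by marginal density. Their central tool is their Lemma 4. It compares a greedy prefix of cost $\beta c(R)$ with an arbitrary solution $R$, and gives the ratio $\frac12(1-e^{-2\beta})$. Its non-monotone version gives $\frac13(1-e^{-3\beta})$. Their ratios $0.328$ and $0.249$ are the values of these curves at $\beta=0.5337$ and $\beta=0.46$.

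We look for the best curves that could take their place. For $0<\beta<1$, a randomized algorithm has *ratio $\alpha$ at $\beta$* if its output $S$ satisfies

$$c(S)\le\beta B+\max_a c(a)\qquad\text{and}\qquad \mathbb E f(S)\ge\alpha f(OPT).$$

The extra item is needed because no item may fit in $\beta B$. For fixed $k$ and $\beta$, let $\alpha_k(\beta)$ be the supremum of the ratios attainable with polynomially many value queries. Let $\alpha_k^+(\beta)$ be the same quantity for monotone functions. Only queries are counted, and real arithmetic is free. Put

$$g_q(\beta)=\frac{1-(1-\beta)^q}{q}.$$

**Our contributions.**

Our main result is a query lower bound for general functions. Together with an algorithm, it gives

$$\beta-(2-\sqrt2)\beta^2\ \le\ \alpha_k(\beta)\ \le\ \beta-(2-\sqrt2)\beta^2+\frac{\beta^3}{4}\qquad(k\ge2,\ 0<\beta\le\tfrac34).$$

At the point $\beta=0.46$, where [11] obtains $0.249$, the full form of our bounds places the optimum between $0.336$ and $0.356$.

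For monotone functions we prove $\alpha_k^+(\beta)=\min\{1-e^{-\beta},g_{2-1/k}(\beta)\}$ for all $0<\beta<1$. It follows that $\alpha_k(\beta)<\alpha_k^+(\beta)$ for $\beta\le\frac13$, by a margin independent of $k$. In contrast, the two unconstrained problems have the same threshold for $k\ge5$ [1, 3], and both full-budget knapsack thresholds tend to $\frac12$ as $k$ grows [4, 7].

Finally, we give the sharp form of Lemma 4 of [11] for the greedy algorithm itself.

| Ratio at $\beta$ | Monotone | General |
|---|---|---|
| Greedy, bound of [11] | $\frac12(1-e^{-2\beta})$ | $\frac13(1-e^{-3\beta})$ |
| Greedy, bound of [13] | $\beta/2$ | $\beta/3$ |
| Greedy, exact | $\beta-\beta^2/2$ | $\beta-\beta^2+\beta^3/3$ |
| Best with polynomially many queries | $\min\{1-e^{-\beta},g_{2-1/k}(\beta)\}$ | $\beta-(2-\sqrt2)\beta^2+O(\beta^3)$ |

**Organizations.** Section 2 collects standard facts, and Section 3 shows how to hide a solution from an oracle. Section 4 proves the lower bounds, and Section 5 gives the algorithm. Section 6 treats greedy, and Section 7 says what remains open.

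**Related work.**

At the full budget, Xiao *et al.* [15] obtained the ratios $\frac12(1-e^{-2})$ and $\frac13(1-e^{-3})$. Zhou *et al.* [16] obtained $\frac12-\epsilon$ and $\frac13-\epsilon$ through the multilinear extension. Wang [13] proved that greedy with one guessed item gives $\frac12$ and $\frac13$. Chen *et al.* [4] reached $\frac12$ for general functions with a randomized greedy algorithm.

Without constraints, Iwata *et al.* [7] gave a $\frac{k}{2k-1}$-approximation for monotone functions, and Chen [3] proved it optimal. Aggarwal [1] approached the same ratio for general functions when $k\ge5$. The hard instances for our monotone curve are known ones, from Chen [3] and, in essence, Nemhauser and Wolsey [8]. Our contribution there is to match them at every $\beta$.

Our non-monotone instance is inspired by the directed-hyperedge gadget of Oveis Gharan and Vondrák [9], and it is hidden by Vondrák's smoothing method [12]. The new difficulty is pairwise monotonicity. An item that is harmful in one dimension must be useful in the others, and the algorithm can exploit this.

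Our algorithm follows the reduction to online linear optimization of [10, 1]. From [1] we also take the use of query-independent rules for single items. The weighted hybrid potential is in the spirit of [4], and the use of non-negativity is in the spirit of measured continuous greedy [5].

## 2 Preliminaries

For $v\in\mathbb R_+^k$ let $|v|=\sum_iv_i$. Let $e_1,\dots,e_k$ be the unit vectors, and put $e_0=0$. Define

$$\mathcal D=\{x\in\mathbb R_+^{V\times[k]}:|x_a|\le1\text{ for all }a\}.$$

The multilinear extension $F(x)$ is the expected value of $f$ when each item $a$ independently takes dimension $i$ with probability $x_{a,i}$. The derivative $\partial_{a,i}F$ is the expected marginal gain of $(a,i)$ with respect to the other items. Orthant submodularity gives the standard inequalities [16, 1]

$$\nabla F(z)\le\nabla F(x),\qquad F(z)\le F(x)+(z-x)\cdot\nabla F(x)\qquad(x\le z\text{ in }\mathcal D).\tag{2.1}$$

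Every block $b=\nabla_aF(x)$ is *admissible*. In the monotone case this means $b\ge0$. In the general case it means $b_i+b_j\ge0$ for $i\ne j$.

**Lemma 1** (cf. [1]). *If $b$ is admissible, $v\ge0$ and $\max_iv_i\le|v|/2$, then $v\cdot b\ge0$.*

*Proof.* If some $b_i<0$, all other coordinates are at least $|b_i|$. Hence $v\cdot b\ge(|v|-2v_i)|b_i|\ge0$. □

**Lemma 2.** *Let $f$ be a random function bounded by a constant. Let $f_0$ be a fixed function with $\Pr[f(S)\ne f_0(S)]\le e^{-cn}$ for every $S$, where $c>0$ is a constant. If an algorithm makes at most $e^{cn/2}$ queries and returns at most $L$ items, its expected value is at most $\max_{|S|\le L}f_0(S)+o(1)$.*

*Proof.* Fix the random bits and answer up to $e^{cn/2}$ queries by $f_0$. The resulting queries and output do not depend on $f$. With probability $1-o(1)$, the two functions agree on all of them, and then the run on $f$ is the same run. □

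## 3 A useful lemma

Split $V$ into a fixed number of classes $V_1,\dots,V_r$, each a fixed fraction of $V$. Fix rationals $s_i\in(0,1)$. Choose $C_i\subseteq V_i$ uniformly with $|C_i|=s_i|V_i|$, and let $C=\bigcup_iC_i$. We consider only those $n$ for which all sizes are integers.

A set $X\subseteq V$ has a *profile* $x=(x_1,x_1',\dots,x_r,x_r')$. Here $x_i$ and $x_i'$ are the fractions of $C_i$ and of $V_i\setminus C_i$ that lie in $X$. The average

$$\bar x_i=s_ix_i+(1-s_i)x_i'=|X\cap V_i|/|V_i|$$

does not depend on $C$. For $G:[0,1]^{2r}\to\mathbb R$, define $\bar G(x)=G(\bar x_1,\bar x_1,\dots,\bar x_r,\bar x_r)$. We write $G(X)$ and $\bar G(X)$ for the values at the profile of $X$. The *diagonal* is the set where $x_i=x_i'$ for all $i$.

The next lemma is a version of the smoothing in [12], with a first-order condition in place of group symmetry.

**Lemma 3.** *Let $G$ be a $C^2$ function with $G(0)=0$, non-negative first partial derivatives and non-positive second partial derivatives. Suppose that $\nabla G=\nabla\bar G$ on the diagonal. For every $\epsilon>0$ there are monotone submodular functions $h_C$ with $h_C(\varnothing)=0$, and a function $h_0$ independent of $C$, such that:*

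1. *$\min\{G,\bar G\}\le h_C\le\max\{G,\bar G\}+\epsilon$, and $h_C(C)\ge G(C)$;*
2. *$h_0\le\bar G+\epsilon$, and $\Pr[h_C(X)\ne h_0(X)]\le e^{-\Omega(n)}$ for every fixed $X$.*

*Proof.* Let $H=G-\bar G$ and $D(x)=\big(\sum_i(x_i-x_i')^2\big)^{1/2}$. Both $H$ and $\nabla H$ vanish on the diagonal, so $H=O(D^2)$ and $\nabla H=O(D)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $0<\eta\le1$ put $\omega=\chi(\eta\ln D)$, with $\omega=0$ on the diagonal. The first derivatives of $\omega$ are $O(\eta/D)$, and its second derivatives are $O(\eta/D^2)$. Define

$$\hat G=\bar G+\omega H+\epsilon Q,\qquad Q=1-e^{-(\bar x_1+\dots+\bar x_r)}.$$

Let $\partial$ be any first or second partial derivative. The product rule gives, uniformly on the cube,

$$\partial\hat G=(1-\omega)\,\partial\bar G+\omega\,\partial G+O(\eta)+\epsilon\,\partial Q.$$

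The derivatives of $\bar G$ obey the same sign conditions as those of $G$. So do those of $Q$, which are also bounded away from zero. Thus $\hat G$ obeys these conditions when $\eta$ is small enough.

Let $h_C(X)=\hat G(X)$. A marginal gain of $h_C$ is an integral of a first derivative of $\hat G$, so $h_C$ is monotone and submodular. Also $h_C(\varnothing)=0$. Property 1 holds because $\omega\in[0,1]$, and $\omega=1$ at the profile of $C$.

Let $h_0=\bar G+\epsilon Q$. It equals $h_C$ whenever $D\le e^{-2/\eta}$. For fixed $X$, Hoeffding's inequality for sampling without replacement shows that this condition fails with probability $e^{-\Omega(n)}$. □

## 4 Lower Bounds

**Theorem 1.** *Fix $k\ge2$, $0<\beta<1$, and $0<s\le\frac13$ with $2se^{(1-s)\beta}<1$. For general functions, any constant ratio at $\beta$ that exceeds*

$$A_s(\beta)=\frac{2e^{-s\beta}-e^{-\beta}-1+s\beta}{1-s}$$

*requires $2^{\Omega(n)}$ queries, even with unit costs.*

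By continuity we may take $s$ rational. The proof has two steps.

- **Step 1.** Section 4.1 builds a function on two classes of items, *heads* and *tails*. In dimension 1, heads have value of their own but destroy the value of tails. A hidden set of heads does no harm to a hidden set of tails.
- **Step 2.** Section 4.2 bounds the value of an algorithm that does not find the hidden sets, including the reward it can collect in the other dimensions.

Section 4.3 then records the bounds for monotone functions.

### 4.1 The instance

Set

$$N=\frac1s,\qquad E=e^{-(1-s)\beta},\qquad\kappa=\frac{2/E-1}{N-1},\qquad\rho=(1-\kappa)e^{-\beta}.$$

The assumptions give $N\ge3$ and $0<\kappa<1$. Fix a small $\epsilon>0$, an integer $K\ge\max\{3,1/\epsilon\}$, and a rational $\rho'\in[\rho,\rho+\epsilon]$.

Take $|V_1|=m$ heads and $|V_2|=\rho'Km$ tails, with $s_1=s$ and $s_2=(1-s)/K$. All costs are one, and

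$$B=|C|=(s+(1-s)\rho')m.$$

Write $(u,u',v,v')=(1-x_1,1-x_1',1-x_2,1-x_2')$. Define $G=1-\Psi$, where

$$\Psi=\kappa\,u\,u'^{\,N-1}+(1-\kappa)\Big[(1-s)\,u'\,v\,v'^{\,K-1}+s\,u\,v'^{\,K}\Big].\tag{4.1}$$

Every exponent in (4.1) is $1$ or at least $2$. Hence $G$ is $C^2$, and its derivatives in $x$ have the signs required by Lemma 3. Also $G(0)=0$.

On the diagonal, $\Psi$ restricts to $\Psi_0(u,v)=\kappa u^N+(1-\kappa)uv^K$. At diagonal points,

$$\partial_u\Psi=\kappa u^{N-1}+(1-\kappa)sv^K=s_1\,\partial_u\Psi_0,\qquad
\partial_v\Psi=(1-\kappa)(1-s)uv^{K-1}=s_2\,\partial_v\Psi_0.$$

By the chain rule, the derivatives in $u'$ and $v'$ are the remaining fractions $1-s_1$ and $1-s_2$. Thus $\nabla G=\nabla\bar G$ on the diagonal.

Apply Lemma 3 and define

$$f_C(X_1,\dots,X_k)=h_C(X_1)-\frac{|X_1\cap V_1|}{m}+\frac{|(X_2\cup\dots\cup X_k)\cap V_1|}{m}.\tag{4.2}$$

Define $f_0$ in the same way from $h_0$.

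**Lemma 4.** *The function $f_C$ is $k$-submodular, non-negative and bounded by $2+\epsilon$. Moreover, $f_C(\varnothing)=0$ and $f_C(OPT)\ge1-s$.*

*Proof.* Orthant submodularity holds because $h_C$ is submodular and the other terms are modular. A head gains at least $-1/m$ in dimension 1 and exactly $1/m$ elsewhere. A tail never has a negative gain. This proves pairwise monotonicity.

Both $uu'^{\,N-1}$ and the bracket in (4.1) are at most $su+(1-s)u'=1-\bar x_1$. So $\bar x_1\le G\le1$, and the same holds for $\bar G$. Lemma 3 gives $|X_1\cap V_1|/m\le h_C(X_1)\le1+\epsilon$, which proves both bounds on $f_C$.

Finally, placing $C$ in dimension 1 gives $u=v=0$, so $G(C)=1$. This solution is feasible and has value at least $1-s$. □

### 4.2 Solutions that miss the hidden sets

Let $|S|\le\beta B+1$. Suppose that $X_1$ contains $(1-u)m$ heads and $y\rho'm$ tails, so that $\bar x_1=1-u$ and $\bar x_2=y/K$. The last term of (4.2) is then at most

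$$\beta(s+(1-s)\rho')-(1-u)-\rho'y+\frac1m.$$

We use $h_0\le\bar G+\epsilon$ and the standard estimate $(1-y/K)^K\ge e^{-y}-1/K$ for $0\le y\le K$. They give

$$f_0(S)\le J(u,y)+\beta(s+(1-s)\rho)+3\epsilon+\frac1m,\tag{4.3}$$

where

$$J(u,y)=2u-1-\kappa u^N-(1-\kappa)ue^{-y}-\rho y.$$

**Lemma 5.** *On $[0,1]\times[0,\infty)$, the function $J$ is maximized at $u^*=e^{-s\beta}$ and $y^*=(1-s)\beta$.*

*Proof.* Put $u_0=\rho/(1-\kappa)=e^{-\beta}<u^*$. For fixed $u$, the best $y$ is $0$ if $u\le u_0$, and $\ln(u/u_0)$ otherwise. In particular it is $y^*$ at $u^*$. The function $M(u)=\max_yJ(u,y)$ has derivative

$$M'(u)=2-\kappa Nu^{N-1}-\min\{1-\kappa,\ \rho/u\}.$$

Since $(u^*)^{N-1}=E$ and $\rho/u^*=(1-\kappa)E$, we get $M'(u^*)=2-E(1+\kappa(N-1))=0$. Since $u_0^{N-1}=E^N$,

$$(N-1)M'(u_0)=N-2+\frac2E-NE^{N-1}(2-E)>0.$$

The last inequality uses $E<1$ and $E^{N-1}(2-E)\le E(2-E)\le1$.

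On $[0,u_0]$ the function $M'$ is decreasing, and hence positive. On $[u_0,1]$ it is concave, positive at $u_0$ and zero at $u^*$. So it is positive before $u^*$ and negative after $u^*$. □

*Proof of Theorem 1.* We have $J(u^*,y^*)=2e^{-s\beta}-1-e^{-\beta}-\rho(1-s)\beta$. By (4.3) and Lemma 5,

$$f_0(S)\le(1-s)A_s(\beta)+3\epsilon+1/m.$$

By Lemmas 2 and 3, an algorithm with at most $e^{c'n}$ queries obeys the same bound in expectation, up to $o(1)$, for some constant $c'>0$. The optimum is at least $1-s$ by Lemma 4, and $\epsilon$ is arbitrary. □

**Corollary 1.** *For $k\ge2$ and $0<\beta\le\frac34$, beating $\beta-(2-\sqrt2)\beta^2+\beta^3/4$ by a constant on general functions requires $2^{\Omega(n)}$ queries.*

*Proof.* Take $s=1-1/\sqrt2$. Then $2se^{(1-s)\beta}<0.996$. The numerator of $A_s$ has third derivative at most $1$, so Taylor's theorem gives

$$A_s(\beta)\le\beta-\frac{1-2s^2}{2(1-s)}\beta^2+\frac{\beta^3}{6(1-s)}=\beta-(2-\sqrt2)\beta^2+\frac{\sqrt2}{6}\beta^3.\qquad\square$$

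Taking $s=0.28$ in Theorem 1 gives $\alpha_k(0.46)<0.356$.

### 4.3 Monotone functions

**Proposition 1.** *For $k\ge2$ and $0<\beta<1$, we have $\alpha_k^+(\beta)\le\min\{1-e^{-\beta},g_{2-1/k}(\beta)\}$, even with unit costs.*

*Proof.* For the first bound, apply Lemma 3 with one class, $s_1=1/K$ and $G=1-(1-x_1)(1-x_1')^{K-1}$, where $K\ge3$ is an integer. Let $f(S)=h_C(U(S))$ and $B=n/K$. The optimum is at least $1$. Lemma 2 bounds the algorithm's value by $1-(1-\beta/K)^K+\epsilon+o(1)$. Let $K\to\infty$ and $\epsilon\to0$.

For the second bound, put $q=2-1/k$. Chen [3, Lemma 2.2 and Eqs. (8)–(9)] proves the following for every small $\delta>0$. There are a constant $H\ge q(1-\delta)$ and a random monotone $k$-submodular function $f$, with $f(\varnothing)=0$ and maximum $1$, such that every fixed $S$ satisfies

$$f(S)=\frac{1-(1-|S|/n)^q}{H}$$

with probability at least $1-e^{-2\delta^2n}$. With $B=n$, Lemma 2 bounds the ratio by $g_q(\beta)/(1-\delta)+o(1)$. □

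## 5 Algorithm and Approximation Analysis

**Theorem 2.** *Fix $0<\beta<1$. For $k\ge2$ and $\epsilon>0$, a randomized algorithm with $O(n^3k^2/\epsilon^2)$ queries has the following ratio at $\beta$:*

- *$\beta-(2-\sqrt2)\beta^2-\epsilon$ for general functions;*
- *$\min\{1-e^{-\beta},g_{2-1/k}(\beta)\}-\epsilon$ for monotone functions.*

We treat both cases together. Set $(\lambda,\gamma)=(1,\,3-2\sqrt2)$ in the general case and $(\lambda,\gamma)=(1-1/k,\,0)$ in the monotone case. Define

$$T=\min\{1-e^{-\beta},g_{1+\lambda}(\beta)\},\qquad\Gamma(t)=\frac{\gamma t}{1-3t/2},\qquad W(t)=t-\int_0^t\Gamma,\qquad\alpha=W(T).$$

Note that $1-(1+\lambda)T\ge(1-\beta)^2>0$.

In the monotone case, $W(t)=t$ and $\alpha=T$. In the general case $T=\beta-\beta^2/2<\frac12$, so $0\le\Gamma\le2\gamma<1$ and $0\le W(t)\le t$ on $[0,T]$. Substituting $t=\tau-\tau^2/2$ gives

$$\int_0^T\Gamma=\gamma\int_0^\beta\tau\,\frac{1-3\tau/2+\tau^2/2}{1-3\tau/2+3\tau^2/4}\,d\tau\le\frac{\gamma\beta^2}{2},$$

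so $\alpha\ge\beta-(2-\sqrt2)\beta^2$. In both cases it suffices to attain $\alpha-\epsilon$.

The algorithm maintains a fractional guess of the optimum in the polytope $P=\{\pi\in\mathcal D:\sum_ac(a)|\pi_a|\le B\}$.

- **Step 1.** Section 5.1 turns the guess for one item into a distribution over dimensions.
- **Step 2.** Section 5.2 uses these distributions to build a point $x^\pi$ of cost at most $\beta B$.
- **Step 3.** Section 5.3 bounds the shortfall of $x^\pi$ by a linear expression, which gradient ascent makes small on average.

### 5.1 A rule for one item

In this subsection $\pi\in\mathbb R_+^k$ is a single block. Let $s=|\pi|\in(0,1]$ and $\pi_0=1-s$.

**Lemma 6.** *There are a probability vector $p$, vectors $m^0,\dots,m^k,\xi\in\mathbb R_+^k$ with $|m^j|\le2$, and a number $d$, all explicit and continuous in $t\in[0,T]$, such that:*

*(a) $(p-e_j+m^j)\cdot b\ge0$ for $j\in[k]$, and $(p-\xi+m^0)\cdot b\ge0$, for every admissible $b$;*

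*(b) $(1-t)p=\frac ds\,\pi+W\sum_{j=0}^k\pi_jm^j$;*

*(c) $d\ge1-(1+\lambda s)t$;*

*(d) $Ws|\xi|\le\Gamma d$.*

*Proof.* **Monotone case.** Take $p_i$ proportional to $\pi_i/(1-t+t\pi_i)$. Let $m^j=(1-p_j)e_j$ for $j\in[k]$, and $m^0=\xi=0$. Then (a) and (d) are immediate.

Condition (b) reads $(1-t+t\pi_i)p_i=(d/s+t)\pi_i$, which holds for a unique $d$. Summing over $i$ gives $d=1-t-t(s-\sum_i\pi_ip_i)$. The vectors $\pi$ and $p$ are similarly ordered, so $\sum_i\pi_ip_i\ge s/k$ by Chebyshev's sum inequality. This proves (c).

**General case, $\max_{i\in[k]}\pi_i\le s/2$.** Take $p=\pi/s$, $m^j=e_j$, $\xi=0$ and $d=1-t-Ws$. Lemma 1 gives (a), and the other conditions are immediate.

**General case, one dominant dimension.** After renaming dimensions, let $\pi_1=(1+\delta)s/2$ with $0<\delta\le1$. Put $\theta=\min\{1,s\delta/(1-s)\}$, with $\theta=1$ if $s=1$. Define

$$L=s(1-\delta)+(1-s)\theta,\qquad D=\frac{\delta(1-t)}{1-t+(1+\delta)WL}\in(0,\delta].$$

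Choose

$$m^1=(1-D)e_1,\qquad m^j=(1+D)e_j\ \ (j\ge2),\qquad m^0=\theta De_2,\qquad\xi=(1-\theta)De_1,$$

$$d=1-t-W\sum_{j=0}^k\pi_j|m^j|=1-t-W\big[s(1-\delta D)+(1-s)\theta D\big].$$

Since $(1-s)\theta\le s\delta$, we have $d\ge1-t-Ws$, which proves (c).

Now define $p$ by (b). It is non-negative, and it sums to one by the choice of $d$. Its first coordinate satisfies

$$(1-t)p_1=\frac{1+\delta}2\big(d+Ws(1-D)\big)=\frac{1+\delta}2(1-t-WDL)=(1-t)\frac{1+D}2.$$

Thus $p_1=(1+D)/2$. Each vector in (a) is therefore non-negative, with first coordinate equal to the sum of the others. Lemma 1 proves (a).

For (d), we may assume $\theta<1$. With $h=s\delta\le s$, we have $s|\xi|\le h\big(1-\frac h{1-s}\big)$. This is at most $(1-s)/4\le2\gamma(1-s)$. It is also at most

$$\frac{h(1-2h)}{1-h}=3-2(1-h)-\frac1{1-h}\le3-2\sqrt2=\gamma.\tag{5.1}$$

Hence $s|\xi|\le\gamma\min\{1,2(1-s)\}$. Moreover,

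$$(1-3t/2)\min\{1,2(1-s)\}\le1-(1+s)t\le d.$$

The first inequality is clear for $s\le\frac12$. On $[\frac12,1]$ it is linear in $s$ and holds at both ends. Together with $W\le t$, these bounds give (d). □

### 5.2 The fractional solution and its cost

Given $\pi\in P$, apply Lemma 6 to each non-zero block $\pi_a$, and index its outputs by $a$. Let $t$ run *backwards* from $T$ to $0$, and let a dot denote $-\mathrm d/\mathrm dt$. Starting from $x(T)=0$, set

$$\dot x_a=r_ap_a,\qquad r_a=\frac{s_au_a}{d_a},\qquad u_a=1-|x_a|.$$

For a zero block, take $r_a$ and the vectors of Lemma 6 to be zero. For the other blocks, $u_a(t)=\exp\big(-s_a\int_t^T1/d_a\big)$, so the path stays in $\mathcal D$. Let $x^\pi=x(0)$. No query is needed to construct it.

**Lemma 7.** *We have $|x_a^\pi|\le\beta s_a$ for every item $a$. Hence $\sum_ac(a)|x^\pi_a|\le\beta B$.*

*Proof.* By Lemma 6(c), it suffices to show for $s\in[0,1]$ that

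$$I(s):=\int_0^\beta\frac{d\tau}{1-s\tau}-\int_0^T\frac{dt}{1-(1+\lambda s)t}\ge0.$$

Indeed, this gives $u_a(0)\ge1-\beta s_a$. The two terms in the definition of $T$ say that $I(0)\ge0$ and $I(1)\ge0$.

Substitute $\tau=\lambda t/(1-t)$ in the second integral, and put $\tau_1=\lambda T/(1-T)<1$. Then

$$I(s)=\int_0^1\frac{\sigma(\tau)}{1-s\tau}\,d\tau,\qquad\sigma(\tau)=\mathbf 1[\tau<\beta]-\frac{\mathbf 1[\tau<\tau_1]}{\lambda+\tau}.$$

Let $\tau_0=\min\{1-\lambda,\tau_1,\beta\}$. The function $\sigma$ is non-negative on $(\tau_0,\beta)$ and non-positive outside $[\tau_0,\beta]$.

Fix $0<s<1$ and write $w=1/(1-\tau)$. Then $1/(1-s\tau)=w/((1-s)w+s)$. As a function of $w\ge0$, this is concave and increasing, and it vanishes at $0$. Take its secant through the points corresponding to $\tau_0$ and $\beta$, or its tangent if they coincide. This line has the form $c_0+c_1w$ with $c_0,c_1\ge0$.

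The function lies above the line between the two points and below it elsewhere. Therefore

$$\sigma(\tau)\Big(\frac1{1-s\tau}-c_0-\frac{c_1}{1-\tau}\Big)\ge0.$$

Integrating gives $I(s)\ge c_0I(0)+c_1I(1)\ge0$. □

### 5.3 Improving the guess

Define $\ell^\pi\in\mathbb R^{V\times[k]}$ by

$$\ell^\pi_{a,j}=\int_0^T\big(u_ae_j+Wr_a(m_a^j-m_a^0)\big)\cdot\nabla_aF(x(t))\,dt.\tag{5.2}$$

**Lemma 8.** *For every $\pi\in P$ and every solution $R$ with indicator vector $o$,*

$$\alpha f(R)\le F(x^\pi)+\ell^\pi\cdot(o-\pi).$$

*Proof.* Write $o_a=e_{j(a)}$, where $j(a)=0$ for $a\notin U(R)$. Define the hybrid point $z\in\mathcal D$ by $z_a=x_a+u_ao_a$, so that $\dot z_a=r_a(p_a-o_a)$. Put $y=\nabla F(x)$ and $b=\nabla F(z)$. By (2.1), $b\le y$.

The potential $\Phi=(1-t)F(x)+WF(z)$ starts at $\alpha f(R)$ and ends at $F(x^\pi)$. Its derivative is

$$\dot\Phi=F(x)-F(z)+\Gamma F(z)+\sum_ar_a\big[(1-t)\,p_a\cdot y_a+W(p_a-o_a)\cdot b_a\big].$$

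By (2.1), $F(x)-F(z)\ge-\sum_au_a\,o_a\cdot y_a$.

Next we use non-negativity. If $\Gamma>0$, let $\zeta_a=Wr_a\xi_a/\Gamma$ for $a\notin U(R)$, and $\zeta_a=0$ otherwise. Lemma 6(d) gives $|\zeta_a|\le u_a$, so $z+\zeta\in\mathcal D$. Hence $0\le F(z+\zeta)\le F(z)+\zeta\cdot b$, that is,

$$\Gamma F(z)\ge-W\sum_{a\notin U(R)}r_a\,\xi_a\cdot b_a.$$

If $\Gamma=0$, both sides vanish by Lemma 6(d).

Substitute these two bounds into $\dot\Phi$. Lemma 6(a), followed by $m^j_a\cdot b_a\le m^j_a\cdot y_a$, gives

$$\dot\Phi\ge-\sum_aw_a^{j(a)}\cdot y_a,\qquad\text{where }w_a^j=u_ae_j+Wr_am_a^j-(1-t)r_ap_a.$$

Lemma 6(b) says that $\sum_{j=0}^k\pi_{a,j}w_a^j=0$, and this also holds for zero blocks. Therefore

$$w_a^{j(a)}=\sum_{j=1}^k(o_{a,j}-\pi_{a,j})(w_a^j-w_a^0).$$

Integrating and using (5.2) proves the lemma. □

The vector $\ell^\pi$ has an unbiased estimate $\hat\ell$ that uses $O(nk)$ queries. Draw $t$ uniformly from $[0,T]$, and draw a solution from $x(t)$. In the integrand of (5.2), replace $\nabla_aF$ by the marginal gains of $a$ with respect to the other sampled items, and multiply by $T$.

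Let $M\le f(OPT)$ be the largest singleton value. If $M=0$, the empty solution is optimal, so assume $M>0$. All marginal gains lie in $[-M,M]$, by orthant submodularity and pairwise monotonicity. Since $d_a\ge(1-\beta)^2$,

$$\|\hat\ell\|_2\le\Lambda:=\frac{5M\sqrt{nk}}{(1-\beta)^2}.$$

**Algorithm 1**

1. Set $\pi^1=0$, $Z=\lceil 2n\Lambda^2/(\epsilon M)^2\rceil$ and $\eta=\sqrt{2n/Z}/\Lambda$.
2. For $i=1,\dots,Z$, draw an estimate $\hat\ell^i$ of $\ell^{\pi^i}$. Let $\pi^{i+1}$ be the Euclidean projection of $\pi^i+\eta\hat\ell^i$ onto $P$.
3. Choose $i\in[Z]$ uniformly, round $x^{\pi^i}$ as described below, and return the result.

*Proof of Theorem 2.* Let $o\in P$ be the indicator of $OPT$. We use the usual analysis of online gradient ascent [17]. Projection does not increase the distance to $o$, so

$$2\eta\,\hat\ell^i\cdot(o-\pi^i)\le\|\pi^i-o\|^2-\|\pi^{i+1}-o\|^2+\eta^2\Lambda^2.$$

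Since $\|o\|^2\le n$, the average of $\hat\ell^i\cdot(o-\pi^i)$ is at most $\Lambda\sqrt{2n/Z}\le\epsilon M$. The estimates are conditionally unbiased. By Lemma 8, the chosen point has expected $F$-value at least $(\alpha-\epsilon)f(OPT)$.

We round it by the pipage method [2, 1]. Keep the conditional distribution $x_a/|x_a|$ of each item fixed. As a function of the masses $|x_a|$, the extension $F$ is multilinear with non-positive mixed derivatives. It is therefore convex along a cost-preserving transfer of mass between two items.

While two masses are fractional, make a random mean-zero transfer that ends when one of them is integral. The expected value does not decrease. At most one fractional mass remains, and we sample a solution from the resulting point. By Lemma 7, its cost is at most $\beta B+\max_ac(a)$.

For fixed $\beta$, the number of queries is $O(Znk)=O(n^3k^2/\epsilon^2)$. □

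**Corollary 2.** *For $k\ge2$ and $0<\beta<1$, we have $\alpha_k^+(\beta)=\min\{1-e^{-\beta},g_{2-1/k}(\beta)\}$. If also $\beta\le\frac13$, then*

$$\alpha_k^+(\beta)-\alpha_k(\beta)\ge\big(\tfrac32-\sqrt2\big)\beta^2-\tfrac14\beta^3>0.$$

*Proof.* The equality combines Proposition 1 and Theorem 2. Both terms of the minimum are at least $\beta-\beta^2/2$. Now use Corollary 1 and $\frac32-\sqrt2>\frac1{12}$. □

## 6 Extensions

We return to the greedy procedure of [11]. Let $G_j$ consist of its first $j$ accepted pairs, starting from the empty solution. Put $q=2$ for monotone functions and $q=3$ for general functions.

**Proposition 2.** *Let $R$ be a non-empty solution, none of whose items is rejected before $G_l$ is formed. If $c(G_l)=\beta c(R)$ with $\beta\le1$, then $f(G_l)\ge g_q(\beta)f(R)$. This factor is best possible for every $k\ge2$. Moreover, $\mathbf{Enu}_p+\mathbf{Greedy}_{p-1}$ has ratio at most $1/q$ whenever $p=o(n)$.*

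*Proof.* **The guarantee.** Let $a_j$ be the $j$-th accepted item, and let $\theta_j$ be its marginal density. The densities are non-negative and non-increasing. Let $R_j$ consist of $G_j$ and the pairs of $R$ whose items are outside $U(G_j)$.

Consider the marginal gains of $a_j$ with respect to the other items of $R_{j-1}$. They are at most $c(a_j)\theta_j$. By monotonicity or pairwise monotonicity, they are at least $-(q-2)c(a_j)\theta_j$. Hence

$$f(R_{j-1})-f(R_j)\le\big(q-2+\mathbf 1[a_j\in U(R)]\big)c(a_j)\theta_j.$$

For $j<l$, the greedy rule also gives $f(R_j)\le f(G_j)+\theta_{j+1}c(R_j\setminus G_j)$. Summing, we obtain

$$\begin{aligned}f(R)&\le(q-1)f(G_j)+\theta_{j+1}c(R)+\sum_{i\le j,\ a_i\in U(R)}c(a_i)(\theta_i-\theta_{j+1})\\&\le qf(G_j)+\theta_{j+1}\big(c(R)-c(G_j)\big).\end{aligned}$$

The second line extends the sum to all $i\le j$.

Scale costs so that $c(R)=1$, and let $\varphi$ interpolate the points $(c(G_j),f(G_j))$ linearly. Then $f(R)\le q\varphi(\tau)+(1-\tau)\varphi'(\tau)$ at the start of each piece, and the right side is non-decreasing along the piece. Multiplying by $(1-\tau)^{-q-1}$ and integrating gives $\varphi(\beta)\ge g_q(\beta)f(R)$. The case $\beta=1$ follows by continuity.

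**The examples.** We use the same type of one-sided cutoff as [3]. Take unit costs, $B=n$ and a small $\delta>0$. For a solution $S$, put

$$w=\frac{|X_1|}n,\qquad x=\frac{|S|-|X_1|}n,\qquad t=w+\min\{x,\delta\},\qquad z=\max\{x-\delta,0\}.$$

Note that $z\le1-t$. Define $H(x,w)=g_q(t)+z(1-t)^{q-1}$ and $f=H+\delta w\ge0$. The function $H$ is $C^1$, with

$$\partial_xH=(1-t)^{q-1},\qquad\partial_wH=(1-t)^{q-1}-(q-1)z(1-t)^{q-2}.$$

For $q\in\{2,3\}$ and $z\le1-t$, both derivatives are non-increasing in $t$ and $z$, and hence in $x$ and $w$. For $q=2$ both are non-negative. For $q=3$, the first is non-negative and their sum is $2(1-t)(1-t-z)\ge0$. Thus $f$ is $k$-submodular, and it is monotone when $q=2$.

Start greedy from any seed of size at most $\delta n-1$. All dimensions increase $H$ equally, so the term $\delta w$ makes greedy choose dimension 1 at every step. Every resulting solution has $x\le\delta$, and so has value at most $g_q(|S|/n)+\delta$. The same bound holds for enumerated solutions of size at most $\delta n$.

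Placing all items in dimension 2 gives value at least $(1-\delta)^q$. Letting $n\to\infty$ and then $\delta\to0$ proves both tightness claims. □

Combined with Wang's guarantees [13], Proposition 2 shows that $\mathbf{Enu}_2+\mathbf{Greedy}_1$ has ratios exactly $\frac12$ and $\frac13$, and that sublinear enumeration does not improve them. For unconstrained greedy without seeds, tightness of these two constants goes back to [14].

## 7 Discussions

The constant $2-\sqrt2$ has the same source in both proofs. The coefficient of $-\beta^2$ in Theorem 1 equals

$$\frac12+\frac12\cdot\frac{s(1-2s)}{1-s},$$

and the same fraction limits the algorithm in (5.1). Here $s$ is the probability that a potentially harmful item belongs to the optimum. If $s$ is small, there are many such items, and non-negativity forces the harm of each to be small. If $s$ is large, an algorithm often picks optimal items by chance. The worst case is $s=1-1/\sqrt2$.

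For general functions we have determined the curve only up to $O(\beta^3)$. Our guarantee is aimed at small and moderate $\beta$. As $\beta\to1$ it stays below the full-budget ratio $\frac12$ of [4], and we claim no new hardness at the full budget. The exact value of $\alpha_k(\beta)$ remains open.

Algorithm 1 also needs $\beta$ and $B$ in advance, whereas Lemma 4 of [11] applies to all prefixes of one greedy run. We do not know whether a single nested sequence of solutions can attain the optimal curves at all budgets.
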